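# The Second Stage Can Raise the Sample Complexity of Probabilistic Submodular Maximization Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

In probabilistic submodular maximization, a learner sees utility functions drawn from an unknown distribution and keeps $\ell$ of $n$ items. Each future user then chooses $k$ of the kept items. Stan, Zadimoghaddam, Krause and Karbasi (2017) showed that $O(\ell\log n)$ samples suffice for constant additive error. We ask whether fewer suffice when no single item is worth more than $1/k$.

The answer depends on the users' freedom to choose. For coverage functions of graphs, $O(\log n)$ samples suffice when $\ell=k$. When $\ell=2k$ and $n=4k$, we prove that every learner needs $k/\mathrm{polylog}\,k$ samples to reach a small constant error. More generally, for $n\ge2\ell$ and large $k$ and $\ell-k$, error below a small multiple of $1-k/\ell$ requires $(\ell-k)/\mathrm{polylog}\,k$ samples. For general coverage functions, and large enough $k$, $\ell/k$ and $n/\ell$, any fixed ratio above $1-1/e$ requires $(\ell/k)\,k^{\Omega(1)}$ samples. The bounds are unconditional and hold when a lossless summary exists. The proofs use the second-stage choice as a probabilistically checkable proof about the summary.

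## 1. Introduction

Stan et al. (2017) proposed to speed up repeated submodular maximization by learning a small ground set from sampled users. Their Theorem 1 shows that $O(\ell\log n/\epsilon^2)$ samples determine the value of every summary of size $\ell$ to within $\epsilon$. Their Remark 1 argues that the factor $\ell$ is necessary, using users who are completely satisfied by one item.

Such examples say little about users who need all $k$ of their items. A sampled user of this kind reveals $k$ useful items at once, so one might hope that about $(\ell/k)\log n$ samples are enough. For coverage functions of graphs this is true when $\ell=k$, that is, when everybody receives the same set.

Our main result is that the hope fails once users have a real choice. Let $\sigma=1-k/\ell$ be the fraction of the summary that a user discards. For the same class of functions, error $\sigma+\epsilon$ is attainable with $O(\log n/\epsilon^2)$ samples. Error below a small constant times $\sigma$ costs one sample per spare item, up to a polylogarithmic factor. Thus allowing one percent of spare items can increase the sample complexity exponentially. For constant $\sigma$ and small constant error, the bound of Stan et al. is optimal up to polylogarithmic factors, even for bounded-degree graphs.

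Our second result makes the loss large. For general coverage functions with item values at most $1/k$, we prove a polynomial lower bound at every ratio above $1-1/e$. It holds even if the learner may exceed its budget by a constant factor. For $\ell\le k^2$, both lower bounds also apply to the easier task of testing whether a good summary exists.

**Related work** Two-stage submodular maximization is due to Balkanski et al. (2016). Later algorithms include ReplacementGreedy (Stan et al., 2017), streaming and distributed methods (Mitrovic et al., 2018), and an online method (Nikolaou et al., 2025). Karimi et al. (2017) treat stochastic coverage with one stage. The impossibility results of Balkanski et al. (2017) concern a different model, in which a sample is a single function value. Here each sample is an entire function.

The closest earlier work is that of Briët, Dvir and Gopi (2017). They show that slow uniform convergence for smooth functions on the cube is equivalent to the existence of good locally decodable codes. This obstructs lower bounds for one-stage coverage. The best constant-query codes we know of (Efremenko, 2009) carry only $n^{o(1)}$ bits, and none can carry nearly $n$ bits (Katz & Trevisan, 2000).

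We show that the second stage removes this obstruction, because the user can supply a proof of proximity (Ben-Sasson et al., 2006; Dinur & Reingold, 2006). Using such proofs in place of local decoding is the idea behind the relaxed locally decodable codes of Ben-Sasson et al. (2006). We also borrow the conflict graph of Feige et al. (1996), the expander replacement of Papadimitriou & Yannakakis (1991), and the partition systems of Feige (1998). The additional difficulty in our setting is that the learner controls which proofs can be written, and may spend its budget in unintended ways.

## 2. Problem Setup

Let $\Omega$ be a set of $n$ items, let $k\le\ell\le n$, and let $\mathbb D$ be a distribution over monotone submodular functions on $\Omega$. Define

$$g_f(S)=\max_{T\subseteq S,\ |T|\le k}f(T),\qquad G(S)=\mathbb E_{f\sim\mathbb D}\,g_f(S),\qquad \mathrm{OPT}_\ell=\max_{|S|\le\ell}G(S).$$

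We write $G_m$ for the average of $g_f$ over $m$ independent samples. Following Stan et al., the *compression error* is $G(\Omega)-\mathrm{OPT}_\ell$. We call $\sigma=1-k/\ell$ the *slack*.

A *learner* is any randomized map from $m$ sampled functions to a set $S$. It sees the functions in full and has unlimited computing power. Unless stated otherwise, it must return $|S|\le\ell$. We write $\log$ for the logarithm to base 2.

**Function classes.** In a *coverage function*, each item covers some points of a finite weighted universe, and $f(T)$ is the total weight covered by $T$. It is a *graph function* if every point is covered by at most two items. In that case $f(T)$ is the weight of the edges touched by $T$ in a graph on $\Omega$, with loops allowed.

We call $f$ *flat* if $f(\{e\})\le1/k$ for every item $e$. A flat coverage function has $0\le g_f\le1$. It also satisfies the Lipschitz condition of Stan et al. with $L=1/k$ under the discrete metric.

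**Why flatness is needed.** Hide a uniformly random $\ell$-set $H$ among $n\ge4\ell$ items. Let each user give value 1 to one random item of $H$, and value 0 to all other items. After $\ell/4$ samples, each unseen item lies in $H$ with probability at most $1/4$. Every learner therefore has expected value at most $1/2$, while $G(H)=1$. This holds for every $k$, so without flatness the first stage alone already costs $\Omega(\ell)$ samples.

## 3. The Price of the Second Stage

We begin with the easy side, which is a direct application of matrix concentration.

**Theorem 1.** *Let $\mathbb D$ be supported on flat graph functions, and let $m\ge18\ln(2n/\delta)/\epsilon^2$. With probability at least $1-\delta$, every set $T$ with $|T|\le k$ satisfies $|G(T)-G_m(T)|\le\epsilon$. In that event, a $k$-set $\hat T$ maximizing $G_m$ satisfies*

$$G(\hat T)\ge\mathrm{OPT}_\ell-\sigma-2\epsilon .$$

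Our main theorem shows that the term $\sigma$ is unavoidable, up to a constant factor, until the number of samples is nearly $\ell-k$.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Suppose that*

$$\min\{k,\ell-k\}\ge C,\qquad n\ge2\ell,\qquad m\le\frac{\ell-k}{\log^Ck}.$$

*(a) For every learner using $m$ samples, there is a distribution over flat graph functions with $\mathrm{OPT}_\ell=G(\Omega)=1$ and $\mathbb E\,G(S)\le1-c\sigma$.*

*(b) If also $\ell\le k^2$, no test using $m$ samples distinguishes compression error $0$ from compression error at least $c\sigma$, with success probability $2/3$, on all distributions over flat graph functions.*

*Both statements hold for graphs with equal edge weights and maximum degree at most $C$.*

For example, take $n=4k$ and a sufficiently small constant error. The sample complexity is $O(\log k)$ for $\ell=k$. For $\ell=2k$ it lies between $k/\log^Ck$ and $O(k\log k)$.

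The constant $c$ is small. With general coverage functions the loss can be brought close to $1/e$.

**Theorem 3.** *For every $\epsilon\in(0,1/e)$ and $\beta\ge1$ there are $c',C'>0$ with the following property. Suppose that*

$$k\ge C',\qquad \ell\ge C'k,\qquad n\ge C'\ell,\qquad m\le(\ell/k)\,k^{c'}.$$

*(a) For every learner that uses $m$ samples and returns $|S|\le\beta\ell$, there is a distribution over flat coverage functions with $\mathrm{OPT}_\ell=G(\Omega)=1$ and $\mathbb E\,G(S)\le1-1/e+\epsilon$.*

*(b) If also $\ell\le k^2$, no test using $m$ samples distinguishes compression error $0$ from compression error at least $1/e-\epsilon$, with success probability $2/3$, on all distributions over flat coverage functions.*

Two consequences of earlier work put these bounds in context.

**The constant $1-1/e$ is best possible.** Let point $p$ have weight $w_p$ and be covered by the items in $N_p$. Consider the concave relaxation

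$$\tilde g_f(x)=\max\Big\{\sum_pw_p\min\{1,\textstyle\sum_{e\in N_p}y_e\}:\ 0\le y\le x,\ \|y\|_1\le k\Big\}$$

on $\{x\in[0,1]^n:\|x\|_1\le\ell\}$. Nikolaou et al. (2025, Lemma 5.4) show that randomized pipage rounding of $x$ gives

$$\mathbb E\,g_f(S)\ge(1-1/e)(1-e^{-k}k^k/k!)\,\tilde g_f(x).$$

For flat $f$, the relaxation is $1/k$-Lipschitz in the 1-norm, hence $\sqrt n/k$-Lipschitz in the Euclidean norm. Online gradient ascent (Zinkevich, 2003) therefore maximizes its mean to within $O(\sqrt{n\ell/(k^2m)})$ in expectation. When $n=O(k)$, a constant number of samples thus gives ratio $1-1/e-o(1)$, up to any fixed additive error.

**One stage is easier for all flat coverage functions.** Every discrete derivative of such a function has Fourier 1-norm at most $1/(2k)$. Let $n=O(k)$ and fix $\epsilon$. If $m$ samples leave expected uniform error at least $\epsilon$ in the mean of $f$, Theorem 1.4 of Briët et al. (2017) gives a constant-query locally decodable code of length $n$ with $\Omega(m)$ message bits. The bound of Katz & Trevisan (2000) then forces $m\le k^{1-\Omega(1)}$. So in this regime no one-stage coverage problem is as hard as the instances of Theorem 2 with $\ell=2k$.

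Sections 4 and 5 prove Theorem 2. Theorems 1 and 3 are proved in Appendix A.

## 4. Construction

A *secret* is a matrix $x\in\mathbb F_2^{q\times K}$. A *claim* is a pair $\tau=(a,b)$, consisting of a question $a\in\mathbb F_2^K\setminus\{0\}$ and an answer $b\in\mathbb F_2^q$. The claim is *true* for $x$ if $xa=b$. Every claim is true for some secret.

The following lemma turns claims into local constraints. It is derived from short proofs of proximity in Appendix A. We write $\mathrm{dist}$ for relative Hamming distance.

**Lemma 1.** *There are absolute constants $d$, $C_0$ and $\gamma\in(0,1)$ such that, for all $K,q\ge2$, the following objects exist:*

- *a set of Boolean variables, with a subset $W$ of* tag variables*;*
- *a map $x\mapsto w(x)\in\{0,1\}^W$;*
- *a list of $M$* scopes*, each a tuple of $d$ distinct variables, where $|W|\le M\le qK\log^{C_0}(qK)$;*
- *for each claim $\tau$ and each scope, a set of $\tau$-accepted patterns in $\{0,1\}^d$.*

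*Let $\mathrm{viol}_\tau(z)$ be the fraction of scopes on which an assignment $z$ is not $\tau$-accepted. Then:*

*(i) If $\tau$ is true for $x$, then $w(x)$ extends to an assignment $z$ with $\mathrm{viol}_\tau(z)=0$.*

*(ii) For every $a$, all $b\ne b'$, and all assignments $z,z'$,*

$$\mathrm{viol}_{(a,b)}(z)+\mathrm{viol}_{(a,b')}(z')+\mathrm{dist}(z|_W,z'|_W)\ge\gamma .$$

**Parameters.** Put

$$s=\min\{k,\ell-k\},\qquad \lambda=2^{d+2}/\gamma,\qquad c_0=\frac{\gamma}{32(\lambda+1)}.$$

Apply Lemma 1 with $q=2$ and $K=\lceil s/\log^{C_0+1}s\rceil$. For large $s$ there are at most $c_0s$ scopes. By repeating the whole list we may assume $c_0s/2\le M\le c_0s$.

Let $P$ be a multiple of $|W|$ with $\lambda M\le P\le(\lambda+1)M$. Set $k_0=M+P$ and $\ell_0=2^dM+P$. Then

$$\ell_0-k_0\le\gamma P/4,\qquad k_0\le\ell_0\le2P\le\gamma s/16. \tag{1}$$

**The gadget.** A gadget has $k_0$ *nodes*, each holding a few items.

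- Each scope has a *proof node*. It holds $2^d$ items, one for each pattern on that scope.
- Each tag variable has $P/|W|$ *tag nodes*. Each holds two items, one for each value of that variable.

The *cloud* of a variable is the set of nodes that involve it. On each cloud, fix an expander of maximum degree at most $\Delta_0$, in which every set $U$ of at most half the nodes has at least $|U|$ outgoing edges. Such expanders exist in every size for an absolute constant $\Delta_0$.

A claim $\tau$ defines a graph on the items. All items at tag nodes are *live*. An item at a proof node is live if its pattern is $\tau$-accepted. We join two live items if they lie in the same node. We also join them if they give different values to some variable and their nodes are adjacent in that variable's expander.

All degrees are at most $\Delta=2^d(1+d\Delta_0)$. Add loops until every live item touches exactly $\Delta$ edges. Other items touch no edges. Loops are ignored when we speak of independent sets.

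**The users.** The ground set contains $k-k_0$ *fillers* and

$$t=\lfloor(\ell-k+k_0)/\ell_0\rfloor$$

disjoint gadgets. These use at most $k-k_0+2t\ell_0\le2\ell$ items, and any remaining items are worthless. By (1) and $\ell_0\ge M\ge c_0s/2$,

$$\frac8\gamma\cdot\frac{\ell-k}{s}\le t=O\Big(\frac{\ell-k}{s}\Big). \tag{2}$$

A user is described by a *record* $(i,a,b)$. Her graph is the graph of the claim $(a,b)$ on gadget $i$, together with $\Delta$ loops at each filler. Every edge has weight $1/(\Delta k)$, so her utility is a flat graph function.

In all our distributions, $i$ and $a$ are uniform and independent. Given secrets $\mathbf x=(x_1,\dots,x_t)$, the *planted* distribution $\mathbb D_{\mathbf x}$ sets $b=x_ia$. The *null* distribution $\mathbb D_0$ chooses $b$ uniformly and independently.

**Why is this hard to learn?** A good summary stores $w(x_i)$ at the tag nodes and keeps every item at the proof nodes. A user can then select a proof of her own claim. The budget is too small to keep both items at many tag nodes, so no summary supports two different answers to the same question. A learner must therefore predict the answers, while each sample reveals only two bits about the secrets.

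## 5. Analysis

We first show that few samples give almost no ability to predict answers. The lemma holds for all $q,K,t$. It also holds if each record carries additional independent randomness, as it will in the proof of Theorem 3.

**Lemma 2.** *Let $\mathbf x$ be uniform, and draw $m\le tK/2$ records from $\mathbb D_{\mathbf x}$.*

*(i) Let $S$ be computed from these records, and let $\phi$ be a $[0,1]$-valued function of $S$ and one further record. The expectation of $\phi$ changes by at most $0.83^K$ if the further record is drawn from $\mathbb D_0$ instead of $\mathbb D_{\mathbf x}$.*

*(ii) The $m$ records are within total variation distance $t\cdot0.83^K$ of $m$ records from $\mathbb D_0$.*

*Proof.* Let $m_i$ be the number of training records with index $i$. A new question lies in the span of $j$ given questions with probability at most $2^{j-K}$. Moreover,

$$\mathbb E\,2^{m_i-K}=2^{-K}(1+1/t)^m\le(\sqrt e/2)^K\le0.83^K.$$

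If $a$ is outside the span of the earlier questions with index $i$, then $x_ia$ is uniform conditional on all earlier records. This proves (i).

The questions with index $i$ are linearly dependent with probability at most $\mathbb E\sum_{j<m_i}2^{j-K}\le0.83^K$. If they are linearly independent for every $i$, all answers are independent and uniform. A union bound proves (ii). □

Next we show that serving different answers takes many items. For a subset $X$ of a gadget, define

$$\mathrm{def}_\tau(X)=k_0-\max\{|I|:I\subseteq X\text{ is an independent set of live items for }\tau\}.$$

An independent set has at most one live item per node, so $0\le\mathrm{def}_\tau(X)\le k_0$.

**Lemma 3.** *There is an absolute constant $D_2\ge1$ such that, for every $X$ and every question $a$,*

$$\mathbb E_b\,\mathrm{def}_{(a,b)}(X)\ge\frac{\gamma P+k_0-|X|}{2D_2},$$

*where $b$ is uniform.*

*Proof.* Fix $b\ne b'$. Let $I,I'$ attain the maxima for $(a,b)$ and $(a,b')$, and put $\nu=k_0-|I|$ and $\nu'=k_0-|I'|$.

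Exactly $\nu$ nodes contain no item of $I$. Call them *empty*. Define $z$ by giving each variable the majority value assigned to it by $I$ in its cloud, breaking ties arbitrarily.

Consider the minority nodes of one cloud. They form at most half of it. Since $I$ is independent, every expander edge leaving them ends at an empty node. Their number is therefore at most $\Delta_0$ times the number of empty nodes in that cloud.

Call a node *bad* for $I$ if it is empty or its item disagrees with $z$. Each node lies in at most $d$ clouds, so at most $D_1\nu$ nodes are bad, where $D_1=1+d\Delta_0$. The assignment $z$ is accepted at every proof node that is not bad. Defining $z'$ from $I'$ in the same way, we obtain

$$\mathrm{viol}_{(a,b)}(z)+\mathrm{viol}_{(a,b')}(z')\le D_1(\nu+\nu')/M. \tag{3}$$

There are $P\cdot\mathrm{dist}(z|_W,z'|_W)$ tag nodes whose variable has different values in $z$ and $z'$. Each of them is bad for $I$, is bad for $I'$, or has both its items in $X$. A node of the last kind contains an item of $X\setminus I$, and $|X\setminus I|=|X|-k_0+\nu$. Hence

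$$P\cdot\mathrm{dist}(z|_W,z'|_W)\le D_1(\nu+\nu')+|X|-k_0+\nu. \tag{4}$$

Substitute (3) and (4) into Lemma 1(ii), and use $P/M\le\lambda+1$. With $D_2=(\lambda+2)D_1+1$, this gives

$$\gamma P\le D_2(\nu+\nu')+|X|-k_0.$$

Averaging over pairs $b\ne b'$ proves the lemma. □

*Proof of Theorem 2.* We first exhibit a lossless summary for $\mathbb D_{\mathbf x}$. Keep all fillers and all items at proof nodes. At each tag node of gadget $i$, keep the item that agrees with $w(x_i)$. The total is $k-k_0+t\ell_0\le\ell$ items.

For a true claim, Lemma 1(i) gives an independent set in this summary with one live item at each node of the user's gadget. Together with the fillers it has $k$ items and touches $\Delta k$ edges. Thus $\mathrm{OPT}_\ell=G(\Omega)=1$ under $\mathbb D_{\mathbf x}$. Since every claim is true for some secret, $G(\Omega)=1$ under $\mathbb D_0$ as well.

Now fix any $S$ with $|S|\le\ell$. Suppose that it omits $j$ fillers and meets gadget $i$ in $X_i$. Consider a user $(i,a,b)$ and a set $T\subseteq S$ with $|T|\le k$. We may assume that $T$ contains only fillers and live items of gadget $i$.

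Let $e(T)$ count the non-loop edges inside $T$. Deleting one endpoint of each leaves an independent set, so

$$|T|-e(T)\le k-j-\mathrm{def}_{(a,b)}(X_i).$$

Since $f(T)=(\Delta|T|-e(T))/(\Delta k)$, it follows that

$$1-g_f(S)\ge\frac{j+\mathrm{def}_{(a,b)}(X_i)}{\Delta k}. \tag{5}$$

The definition of $t$ gives $\sum_i|X_i|\le(t+1)\ell_0+j$. By (1) and $t\ge8/\gamma$,

$$\frac1t\sum_i|X_i|\le\ell_0+\frac{\ell_0}{t}+j\le k_0+\frac{\gamma P}{2}+j.$$

For a null user, Lemma 3 therefore yields

$$\mathbb E\big[j+\mathrm{def}_{(a,b)}(X_i)\big]\ge j+\frac{\gamma P/2-j}{2D_2}\ge\frac{\gamma P}{4D_2}. \tag{6}$$

For part (a), inequality (2) gives $tK/2\ge(\ell-k)/\log^{C_0+1}k\ge m$ when $C$ is large. Let $\mathbf x$ be uniform and let $S$ be the learner's output. Apply Lemma 2(i) to $\phi=\mathrm{def}_{(a,b)}(X_i)/k_0$. Replacing the null user by a planted user lowers the expectation in (6) by at most $0.83^Kk_0$. Since $k_0\le2P$, this is at most $\gamma P/(8D_2)$ for large $s$. By (5),

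$$1-\mathbb E\,G(S)\ge\frac{\gamma P}{8D_2\Delta k}\ge c\,\frac sk\ge c\sigma,\qquad c=\frac{\gamma c_0}{16D_2\Delta}.$$

This holds on average over $\mathbf x$, and hence for some $\mathbf x$.

For part (b), every planted distribution has compression error 0. By (5) and (6), the null distribution has compression error at least $c\sigma$. If $\ell\le k^2$, then $(\ell-k)/s\le s$, so (2) gives $t=O(s)$. The distance in Lemma 2(ii) is then below $1/3$ for large $s$, which rules out the test. □

## 6. Conclusions

For flat graph functions, a single good set can be learned from logarithmically many users. Learning a summary with a constant fraction of spare items, to small constant error, can require nearly as many users as the summary has items. In this regime, neither a better analysis nor a replacement for ReplacementGreedy can improve the sample bound of Stan et al. by more than polylogarithmic factors.

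Two questions remain open. We do not know whether the polylogarithmic loss in Theorem 2 is necessary. We also do not know whether $k^{c'}$ in Theorem 3 can be raised to $k^{1-o(1)}$.

## A. Omitted Proofs

*Proof of Theorem 1.* A graph function can be written as $f(T)=\mathbf 1_T^\top Q_f\mathbf 1_T$. Here $Q_f(e,e)=f(\{e\})$, and $Q_f(e,e')$ is minus half the weight of the edges joining $e$ and $e'$. Diagonal dominance and flatness give $0\preceq Q_f\preceq\frac3{2k}I$. Hence $\|Q_f-\mathbb EQ_f\|\le\frac3{2k}$.

We use the matrix Hoeffding inequality (Tropp, 2012). For $m$ independent, centered, symmetric $n\times n$ matrices of norm at most $R$, it says that their average has norm at least $y$ with probability at most $2n\exp(-my^2/(8R^2))$. Taking $y=\epsilon/k$ gives failure probability at most $2n\exp(-m\epsilon^2/18)\le\delta$. For $|T|\le k$ we have $g_f(T)=f(T)$ and $\|\mathbf 1_T\|^2\le k$, so the first assertion follows.

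In that event $G(\hat T)\ge\mathrm{OPT}_k-2\epsilon$. A random $k$-subset of an optimal $\ell$-set retains each covered point with probability at least $k/\ell$. Therefore $\mathrm{OPT}_k\ge(1-\sigma)\mathrm{OPT}_\ell\ge\mathrm{OPT}_\ell-\sigma$. □

*Proof of Lemma 1.* We use two published results.

1. **Codes** (Spielman, 1996). There is $\gamma_1\in(0,1)$ such that, for every $L$, some code $E:\{0,1\}^L\to\{0,1\}^N$ has $N=O(L)$, relative distance at least $\gamma_1$, and an encoding circuit of size $O(L)$. We may assume that each codeword begins with its message.

2. **Assignment testers** (Dinur, 2007, using Ben-Sasson & Sudan, 2008). There are constants $d$ and $\gamma_2\in(0,1)$ with the following property. Every Boolean circuit of size $L$ has a list of $L\,\mathrm{polylog}\,L$ constraints, each on at most $d$ Boolean input or auxiliary variables. Every accepted input extends to an assignment satisfying all constraints. Every assignment violates a fraction of constraints that is at least $\gamma_2$ times the relative distance of its input part from the accepted set.

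Take $L=qK\ge K+q$, and pad claims with zeros to length $L$. Consider the circuit with two input blocks of length $N$ that accepts exactly the pairs $(E(x),E(\tau))$ with $\tau$ true for $x$. It has size $O(L)$, since it need only read the two messages, re-encode them, and compute $xa$.

Apply the assignment tester. Let $W$ be the first block and let $w(x)=E(x)$. Pad the scopes to $d$ distinct variables using dummy variables, and repeat the list until $M\ge|W|$. A pattern is $\tau$-accepted if it satisfies its constraint and agrees with $E(\tau)$ on all variables from the second block. Property (i) is immediate.

Put $\gamma=\gamma_1\gamma_2/2$, and suppose that (ii) fails. Let $\tau=(a,b)$, and overwrite the second block of $z$ with $E(\tau)$. This changes no scope on which $z$ was $\tau$-accepted. So some accepted input is within relative distance $\mathrm{viol}_\tau(z)/\gamma_2$ of $(z|_W,E(\tau))$.

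On each block separately, the distance is at most $2\,\mathrm{viol}_\tau(z)/\gamma_2<\gamma_1$. The second block of the accepted input is a codeword, so it equals $E(\tau)$. Its first block is therefore $w(x)$ for some $x$ with $xa=b$.

The same argument for $z'$ gives $x'$ with $x'a=b'$, so $x\ne x'$. But the triangle inequality gives $\mathrm{dist}(w(x),w(x'))<2\gamma/\gamma_2=\gamma_1$, a contradiction. □

The proof of Theorem 3 uses the following elementary fact twice.

**Lemma 4.** *In a space of total measure at most $\Lambda$, consider a family of sets, each of measure at least $\eta$, whose pairwise intersections have measure at most $\eta^2/(4\Lambda)$. The family has at most $2\Lambda/\eta$ members.*

*Proof.* Otherwise take $N=\lfloor2\Lambda/\eta\rfloor+1$ members. Their union has measure at least $N\eta-\binom N2\eta^2/(4\Lambda)\ge3N\eta/4>\Lambda$. □

*Proof of Theorem 3.* The learner can now afford several tags at each position, so the budget argument of Lemma 3 no longer applies. Instead, every item will carry both a tag and a proof symbol, and every user will mask the proof symbols at random. A tag then helps only if the learner has kept many items carrying it.

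**Step 1: a game for two answers.** Fix $a$ and $b\ne b'$ in Lemma 1. A verifier sends a uniform scope to the first prover, and a uniform variable of that scope to the second. The first prover returns two patterns and the second returns two bits.

The two patterns are *legal* if they are accepted for $(a,b)$ and $(a,b')$ respectively, and agree on the tag variables. The provers win if the patterns are legal and match the two bits at the chosen variable.

A deterministic second prover defines assignments $z,z'$. Suppose that their restrictions are illegal on a fraction $\alpha$ of the scopes. Overwriting $z'|_W$ with $z|_W$ changes none of the other scopes, so Lemma 1(ii) gives $2\alpha\ge\gamma$. On each illegal scope, the provers lose with probability at least $1/d$. The game therefore has value at most $1-\gamma/(2d)$.

Raz (1998) proved that the $r$-fold parallel repetition of a two-prover game of value at most $1-\zeta$ has value at most $2^{-c_1r}$, where $c_1>0$ depends only on $\zeta$ and the sizes of the answer sets. For our game $c_1$ is thus an absolute constant. In particular, it does not depend on $q$ or $K$.

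**Step 2: parameters.** Let $\delta=\epsilon/8$. Choose an integer $h\ge2$ with $(1-1/h)^{h(1+\delta)}\ge1/e-\delta$, and put

$$D=\frac{2h}\delta,\qquad \kappa=\frac{\delta}{h^2D^2},\qquad \eta=\frac{\kappa^2}8,\qquad B=\frac{4\beta}\delta .$$

Choose an integer $\rho\ge1$ with $(1-1/d)^\rho\le\kappa^2/16$. For an integer $r$, put

$$R=\frac4\kappa(2^dr)^\rho,\qquad \xi=\frac\kappa{8R},\qquad \Lambda=\frac B\xi .$$

Since $\Lambda$ is polynomial in $r$, we can fix $r$ with

$$2^{-c_1r}\le\eta^2/(4\Lambda). \tag{7}$$

Then fix $q\ge2$ with $2^q\ge2\Lambda/(\eta\delta)$. Let $\Sigma=(\{0,1\}^d)^r$ and $A=|\Sigma|$. All of these depend only on $\epsilon$ and $\beta$.

Apply Lemma 1 with $K=\lceil k^{1/(3r)}\rceil$. For large $k$ we have $M^r\le\sqrt k$. Let $k'$ be the largest multiple of $M^r$ not exceeding $k$. For large $k$, we have $k/k'\le1+\delta$.

**Step 3: the coverage functions.** Make $k'/M^r$ copies of each $r$-tuple of scopes, and call these $k'$ copies *left vertices*. To draw a pair $(v,u)$, choose a uniform left vertex $v$. Then form the *right vertex* $u$ by choosing one uniform variable from each scope of $v$, independently. At most $(dM)^r\le d^r\sqrt k$ right vertices can occur.

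A *label* $\pi\in\Sigma$ at $v$ gives a pattern to each of its scopes. Its projection $\pi|_u\in\{0,1\}^r$ lists its values on the variables of $u$. Its *tag* $\mathrm{tag}_v(\pi)\in\Sigma$ is obtained by setting all entries for variables outside $W$ to zero.

A gadget consists of $k-k'$ fillers and the items $(v,\theta,p)$ with $\theta,p\in\Sigma$. Take $t=\lfloor\ell/(Ak)\rfloor$ disjoint gadgets. They use at most $A\ell$ items, and the remaining items are worthless. Taking $C'\ge A$ ensures that $t\ge1$ and that the gadgets fit.

A record $(i,a,b)$ is drawn as in Section 4. It now also carries an independent uniform *mask* $\mu_v\in\Sigma$ for every left vertex. For this user, the item $(v,\theta,p)$ of gadget $i$ represents the label $\pi=p\oplus\mu_v$. The item is *live* if $\pi$ is $(a,b)$-accepted in all $r$ coordinates and $\mathrm{tag}_v(\pi)=\theta$. Only the fillers and live items of gadget $i$ cover anything.

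Each filler covers a private point of weight $1/k$. The other points form the partition system of Feige (1998). Draw $u$, then draw $v_1,\dots,v_h$ independently from the law of $v$ given $u$. Also draw a uniform function $\psi:\{0,1\}^r\to[h]$. Each outcome is a point, with weight $k'/k$ times its probability. A live item with label $\pi$ at $v$ covers this point if $v_j=v$ and $\psi(\pi|_u)=j$ for some $j$.

Each $v_j$ is uniform, so a live item covers weight at most $\frac{k'}k\cdot h\cdot\frac1{k'}\cdot\frac1h=\frac1k$. The function is thus flat, and its total weight is 1.

For $\mathbb D_{\mathbf x}$, keep all fillers. At each $v$ in gadget $i$, also keep all $A$ items whose tag is the one given by $w(x_i)$. This uses at most $tAk\le\ell$ items.

For a true claim, the assignment of Lemma 1(i) selects one kept live item at every $v$. At any point, all $h$ selected labels have the same projection, so one of them covers the point. With the fillers, these $k$ items have value 1. Hence $\mathrm{OPT}_\ell=G(\Omega)=1$ under $\mathbb D_{\mathbf x}$, and $G(\Omega)=1$ under $\mathbb D_0$.

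In Steps 4–6 we fix a subset $X$ of one gadget with $|X|\le BAk'$, and bound its value to a null user of that gadget.

**Step 4: high coverage gives a consistent labeling.** A *witness* for a user consists of a partial labeling $\pi(v)$ of the left vertices, represented by live items of $X$, and a labeling $\omega(u)\in\{0,1\}^r$ of the right vertices, such that

$$\Pr_{(v,u)}\big[\pi(v)\text{ is defined and }\pi(v)|_u=\omega(u)\big]\ge\kappa .$$

We claim that a witness exists whenever $g_f(X)>1-1/e+4\delta$.

The fillers contribute at most $\delta$. So some set $T\subseteq X$ of at most $k$ live items covers a random point of the partition system with probability greater than $1-1/e+3\delta$. Let $n_v$ count the items of $T$ at $v$. Then $\mathbb E\,n_v\le1+\delta$.

Say that positions $j\ne j'$ *collide* if a label of $T$ at $v_j$ and a label of $T$ at $v_{j'}$ have the same projection to $u$. Given $u,v_1,\dots,v_h$ with no collision, the point is uncovered with probability at least $(1-1/h)^{\sum_jn_{v_j}}$ over $\psi$. By Jensen's inequality,

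$$\Pr[\text{covered}]\le1-(1-1/h)^{h(1+\delta)}+\Pr[\text{collision}].$$

Hence $\Pr[\text{collision}]>2\delta$. By Markov's inequality, some $n_{v_j}$ exceeds $D$ with probability at most $\delta$. By symmetry, with probability at least $\delta/h^2$, positions 1 and 2 collide and $n_{v_1},n_{v_2}\le D$.

Choose $\pi(v)$ uniformly among the labels of $T$ at $v$, if there are any. Independently, choose $\omega(u)$ by drawing a left vertex given $u$ and projecting a uniform label of $T$ there. If that vertex has no label, choose $\omega(u)$ arbitrarily. The expected agreement is at least $\delta/(h^2D^2)=\kappa$, which proves the claim.

**Step 5: sparsely kept tags do not help.** Call $(v,\theta)$ *stocked* if $X$ contains at least $\xi A$ of the items $(v,\theta,\cdot)$. There are at most $\Lambda k'$ stocked pairs.

Fix a right labeling $\omega$. Call a label $\pi$ *popular* at $v$ if $\Pr_{u\mid v}[\pi|_u=\omega(u)]\ge\kappa/2$. We bound the number of popular labels by a smoothness argument in the spirit of Khot (2002).

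Two labels that differ in at least $\rho$ coordinates have the same projection with probability at most $(1-1/d)^\rho\le\kappa^2/16$. By Lemma 4, a family of popular labels at pairwise distance at least $\rho$ has at most $4/\kappa$ members. Every popular label is within distance $\rho$ of a member of a maximal such family. A ball of radius $\rho$ contains at most $(2^dr)^\rho$ labels. So at most $R$ labels are popular at $v$.

Call $v$ *lucky* for $\omega$ if there is a popular $\pi$ such that $(v,\mathrm{tag}_v(\pi))$ is not stocked and yet

$$(v,\mathrm{tag}_v(\pi),\pi\oplus\mu_v)\in X.$$

This event depends only on $\mu_v$ and has probability at most $R\xi=\kappa/8$.

Call the masks *good* if, for every $\omega$, fewer than $\kappa k'/4$ vertices are lucky. This notion does not depend on the claim. By Hoeffding's inequality and a union bound over $\omega$, the masks fail to be good with probability at most

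$$2^{rd^r\sqrt k}\exp(-\kappa^2k'/32),$$

which is at most $\delta$ for large $k$.

**Step 6: few answers have a witness.** Fix good masks and a question $a$. Consider the triples $(v,u,\theta)$ with $(v,\theta)$ stocked, and give each the measure $\Pr[(v,u)]$. Their total measure is at most $\Lambda$.

For each answer $b$ that has a witness, fix one, $(\pi_b,\omega_b)$. Let $E_b$ be the set of these triples for which $\pi_b(v)$ is defined, has tag $\theta$, and projects to $\omega_b(u)$.

The label $\pi_b(v)$ is defined and popular for $\omega_b$ on at least a $\kappa/2$ fraction of the left vertices. At each such vertex, either its tag is stocked or the vertex is lucky. Thus at least a $\kappa/4$ fraction have a popular label with a stocked tag. So $E_b$ has measure at least $\kappa^2/8=\eta$.

For $b\ne b'$, the two witnesses give a strategy for the $r$-fold repetition of the game in Step 1. The first prover picks a random copy $v$ of its tuple of scopes and answers $(\pi_b(v),\pi_{b'}(v))$, with arbitrary values where these are undefined. The second answers $(\omega_b(u),\omega_{b'}(u))$.

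Each pair $(v,u)$ occurs in at most one triple of $E_b\cap E_{b'}$, and the provers win on every pair that occurs. So this intersection has measure at most $2^{-c_1r}$. By (7) and Lemma 4, at most $2\Lambda/\eta\le\delta2^q$ answers have a witness.

Combining Steps 4–6, a null user of this gadget has

$$\mathbb E\,g_f(X)\le1-1/e+6\delta .$$

**Step 7: conclusion.** Let $|S|\le\beta\ell$. Since $\ell\le2tAk\le4tAk'$, at most $\delta t$ gadgets contain more than $BAk'$ items of $S$. Thus every such $S$ has $G(S)\le1-1/e+7\delta$ under $\mathbb D_0$.

Put $c'=1/(4r)$. For large $k$,

$$tK/2\ge\frac{\ell K}{4Ak}\ge(\ell/k)\,k^{c'}\ge m,\qquad 0.83^K\le\delta .$$

Lemma 2(i), applied to $\phi=g_f(S)$, bounds the learner's expected value by $1-1/e+8\delta$ on average over $\mathbf x$. The bound therefore holds for some $\mathbf x$, which proves (a).

Finally, the null distribution has compression error at least $1/e-\epsilon$, and every planted distribution has compression error 0. If $\ell\le k^2$, then $t\le k$, so the distance in Lemma 2(ii) is below $1/3$ for large $k$. This proves (b). □
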